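\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\operatorname{Pr}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Nearly Tight Oracle Complexity of Nested Stochastic\\ Convex-Concave Saddle-Point Problems of Fixed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The population Wasserstein barycenter problem has the form $\min_x \E_\xi \max_y H(x,y,\xi)$: every sample brings its own optimization problem. We determine, up to logarithms, the first-order oracle complexity of problems of this form with a Lipschitz convex-concave $H$ on convex subsets of the Euclidean unit ball. For $x\in\R^d$ and $y\in\R^p$ it is $\varepsilon^{-2}\min\{d,p,\varepsilon^{-2}\}$. For a fixed number $T$ of nested expectations, each followed by a saddle-point problem, with all decisions of dimension at most $d$, it is $\varepsilon^{-2}\min\{d,\varepsilon^{-2}\}^T$, whereas nested stochastic approximation uses $\varepsilon^{-2T-2}$ calls. The upper bounds come from a multilevel method that solves a typical inner problem only to accuracy about $\max\{\varepsilon,d^{-1/2}\}$ and needs no smoothness, strong convexity or kernel assumption. The lower bounds are proved in dimension at least of order $\log^2(1/\varepsilon)$. They hold for all randomized methods, even if the noise has a known distribution, is independent across stages and enters linearly. Only oracle calls are counted, not arithmetic operations.
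\end{abstract}

Many stochastic optimization problems ask to minimize the expected optimal value of another optimization problem. The example from which we start is the population Wasserstein barycenter of a random measure $\xi$ in the simplex $\Delta^n$. For a cost matrix $C$, Kantorovich duality writes this problem as
\begin{equation}\label{eq:bary}
\min_{r\in\Delta^n}\E\,\W(r,\xi)=\min_{r\in\Delta^n}\E\max_{\mu\in\R^n}\bigl[K(r,\mu)-\langle\mu,\xi\rangle\bigr],
\qquad K(r,\mu)=\sum_i r_i\min_j\,(C_{ij}+\mu_j).
\end{equation}
Two-stage stochastic programs have a similar shape, and multistage programs repeat it several times. Stochastic Approximation (SA) \cite{njls,dvinskikh} treats such a problem by drawing about $\varepsilon^{-2}$ samples and solving the inner problem of each to accuracy $\varepsilon$. The costs of the layers therefore multiply.

Tiapkin, Gasnikov and Dvurechensky \cite{tgd} asked whether the inner problems in \eqref{eq:bary} have to be solved at all. They regard $\mu$ as a function of $\xi$ and learn this function together with $r$, differentiating $K$ once per sample. Their guarantee assumes that an optimal function $\xi\mapsto\mu$ has bounded norm in a reproducing kernel Hilbert space, and it depends on that norm. Their proposal raises a general question.
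\textit{Without such an assumption, how accurately must the inner problems be solved, and can the work done for one sample be reused for the others?}

We answer both parts in the black-box model for non-smooth convex-concave problems. If the outer variable has dimension $d$, it is enough to pay for inner accuracy $\max\{\varepsilon,d^{-1/2}\}$ on $\tO(\varepsilon^{-2})$ samples. A finer accuracy $\delta$ is needed only for a fraction of order $d\delta^2$ of them. In the worst case this is the only saving, up to logarithms, even when all the samples share one deterministic function $K$ as in \eqref{eq:bary}. For $T$ nested expectations, with $T$ fixed, the complexity is $\varepsilon^{-2}\min\{d,\varepsilon^{-2}\}^T$ up to logarithms. In particular, in fixed dimension the exponent of $1/\varepsilon$ does not grow with the depth. The lower bounds require dimension at least of order $\log^2(1/\varepsilon)$. The precise statements are Theorems \ref{th:one} and \ref{th:many}.

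The growth of this exponent with the depth is familiar from multistage stochastic programming. It appears for sample average approximation in \cite{shapiro} and for nested SA in the work of Lan and Zhou \cite{lan}. Zhang and Jaillet \cite{zhang} treat convex and minimax multistage problems. For a fixed number $T+1$ of stages their method makes $O(\varepsilon^{-2T-2})$ gradient calls. The standard tool against such growth is multilevel Monte Carlo \cite{heinrich,giles,blanchet}, which has been used to bound the number of scenarios for nested expectations \cite{syed,sen}. Multilevel \emph{gradient} methods \cite{asi,hu,paing} rely on the gradient estimates of consecutive levels being close. This fails here: two $\delta$-subgradients of a non-smooth function can be far apart, however small $\delta$ is. For a single saddle-point problem with a low-dimensional block, accurate inner solves are avoided in \cite{fomin}.

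Our algorithm makes use of this failure. If two approximate subgradients disagree, the function has a kink, and the maximum of the two affine models is a better model than either of them. The improvement pays for not refining the sample any further. To collect it we use continuous exponential weights and the log-determinant potential from online learning \cite{hak}. As in \cite{lan}, a run at one stage supplies an inexact subgradient to the previous stage. The lower bounds combine the sign-hiding functions of \cite{ny,braun} with codes of large dual distance, whose use for query lower bounds we take from \cite{bhr}.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $z_{s:t}=(z_s,\dots,z_t)$, and $\|\cdot\|$ for the Euclidean norm. The symbol $\tO$ hides powers of $\log(1/\varepsilon)$ and of the logarithm of the inverse failure probability. These powers and all implicit constants may depend on the depth $T$, but not on the dimension. All maps that we integrate are assumed to be measurable.

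\section{Preliminaries}

\subsection{Background on concentration}

We use three standard facts.

\paragraph{(F1)} By Borell's lemma \cite{borell}, linear functions of a log-concave random vector $v$ have exponential tails at the scale of their first absolute moment. Hence there are absolute constants $c_1,C_1>0$ with the following property. If $Y$ is a linear function of $v-\E v$ and $s=\E|Y|\le c_1$, then $\E[Y^2e^{2|Y|}]\le C_1s^2$.

\paragraph{(F2)} Let $v$ have density $e^{-P}$ on a compact convex set, and let $P(v)-\frac D2\langle a,v\rangle^2$ be convex. Then $\log\E e^{\theta\langle a,v-\E v\rangle}\le\theta^2/(2D)$ for all $\theta\in\R$. Indeed, by Pr\'ekopa's theorem $\langle a,v\rangle$ is constant or has density $e^{-Ds^2/2}$ times a log-concave function of $s$. Its variance is then at most $1/D$ \cite{bl}. The same is true after an exponential tilt, which bounds the second derivative in $\theta$.

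\paragraph{(F3)} Let $X_1,\dots,X_N$ be adapted to a filtration, and let $\E_k$ be the expectation given the past before step $k$. If $\theta>0$ and $\theta|X_k|\le1/2$ for all $k$, then with probability at least $1-e^{-L}$
\[
\sum_k(X_k-\E_kX_k)\le\theta\sum_kX_k^2+L/\theta .
\]
This is Markov's inequality for $\exp\sum_k(\theta X_k-\theta^2X_k^2-\theta\E_kX_k)$, which is a supermartingale because $e^{s-s^2}\le1+s$ for $|s|\le1/2$.

\subsection{Notation for saddle-point problems}

Let $\Phi(x,y)$ be continuous, convex in $x$ and concave in $y$ on a product $Z$ of two compact convex sets. For $z=(x,y)$ and $z'=(x',y')$ put
\[
\Gamma_\Phi(z,z')=\Phi(x,y')-\Phi(x',y).
\]
This function is concave in $z'$. If there is no variable $y$, it equals $\Phi(z)-\Phi(z')$. A random vector $g$ is a \emph{$(\delta,\sigma)$-subgradient} of $\Phi$ at $z'$ if
\[
\Prob\bigl[\langle g,z-z'\rangle\le\Gamma_\Phi(z,z')+\delta\bigr]\ge1-\sigma\qquad\text{for every fixed }z\in Z.
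\]
If $g_x$ is a subgradient in $x$ and $g_y$ is a supergradient in $y$ at $z'$, then $(g_x,-g_y)$ is a $(0,0)$-subgradient.

\section{Nested saddle-point problems}

A \emph{problem of depth $T$} is to minimize over $x_0$ the function
\begin{equation}\label{eq:nested}
F(x_0)=\E_{\xi_1}\min_{x_1}\max_{y_1}\ \E_{\xi_2|\xi_1}\min_{x_2}\max_{y_2}\ \cdots\ \E_{\xi_T|\xi_{1:T-1}}\min_{x_T}\max_{y_T}\ H(x_{0:T},y_{1:T},\xi_{1:T}).
\end{equation}
Each variable ranges over a known compact convex set, possibly a single point, and the product of these sets lies in the unit ball. For every $\xi_{1:T}$ the function $H$ is $1$-Lipschitz, jointly convex in $x_{0:T}$ and jointly concave in $y_{1:T}$. We write $z_0=x_0$ and $z_t=(x_t,y_t)$.

A method has two oracles. The \emph{sampler} draws $\xi_t$ given a history $\xi_{1:t-1}$. The \emph{first-order oracle} returns, at a given point, the value of $H$ and a pair $(g_x,g_y)$ as above of norm at most $1$. A method \emph{solves} a class of problems if, for every problem and every admissible oracle, its output satisfies $F(\hat x_0)-\min F\le\varepsilon$ with probability at least $2/3$. We count the worst-case number of calls.

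We say that a problem has \emph{linear noise} if $\xi_1,\dots,\xi_T$ are independent, their distributions are finitely supported and known to the method, and
\[
H=K(x_{0:T},y_{1:T})-\sum_{t=1}^T\langle\xi_t,z_t\rangle .
\]
Such a problem has no statistical difficulty. The only unknown is the deterministic function $K$, and any call to its oracle may be used for all the samples.

\begin{theorem}\label{th:one}
Consider the problems $\min_x\E\max_yH(x,y,\xi)$ of depth one with $x\in\R^d$ and $y\in\R^p$, and let $m=\min\{d,p,\varepsilon^{-2}\}$.
\begin{enumerate}
\item[(a)] They can be solved with $\tO(\varepsilon^{-2})$ samples and $\tO(m\varepsilon^{-2})$ first-order calls.
\item[(b)] There are absolute constants $\varepsilon_0,C_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $\min\{d,p\}\ge C_0\log^2(1/\varepsilon)$, every randomized method needs $\Omega(m\varepsilon^{-2}/\log(1/\varepsilon))$ first-order calls. This holds already for linear noise and $K$ affine in $x$.
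\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:many}
Fix $T\ge1$. Consider the problems \eqref{eq:nested} in which every $z_t$ has dimension at most $d$, and let $m=\min\{d,\varepsilon^{-2}\}$.
\begin{enumerate}
\item[(a)] They can be solved with $\tO(m^T\varepsilon^{-2})$ calls to the two oracles.
\item[(b)] There are $\varepsilon_0,C_0>0$ depending only on $T$ such that, if $\varepsilon\le\varepsilon_0$ and $d\ge C_0\log^2(1/\varepsilon)$, every randomized method needs $\Omega(m^T\varepsilon^{-2}/\log(1/\varepsilon))$ first-order calls. This holds already for linear noise and without the variables $y_t$.
\end{enumerate}
\end{theorem}

\begin{remark}
Below the dimension threshold of (b), the bounds in (a) are $\tO(\varepsilon^{-2})$. When the distribution is unknown, $\Omega(\varepsilon^{-2})$ samples are needed even to minimize $\E[\xi_1]x_0$ on an interval. So for the general class, with both oracles counted, the bounds in (a) are optimal up to logarithms in every dimension.
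\end{remark}

\begin{remark}
Solving each inner problem separately costs $\tO(\min\{p,\varepsilon^{-2}\}\,\varepsilon^{-2})$ calls in total. By Theorem \ref{th:one}, this is nearly optimal when $d\ge\min\{p,\varepsilon^{-2}\}$. In that range a black-box method that shares work between samples needs an additional assumption, such as the kernel assumption of \cite{tgd}, in order to do better. Our hard functions $K$ do not come from a cost matrix, so this is not a lower bound for optimal transport itself.
\end{remark}

\section{Algorithms}

\subsection{One level of nesting}

We first show how to pass through one expectation and one saddle-point problem. Let $Z=U\times V$ lie in the unit ball of $\R^{D-1}$. Each of $U$ and $V$ is a product of a compact convex set of the minimizer and one of the maximizer. The variable $u\in U$ holds the earlier decisions, and $v\in V$ is the current one. Let $\Phi_\xi$ be a random convex-concave function on $Z$ with $|\Gamma_{\Phi_\xi}|\le2$, and let $\Phi=\E\Phi_\xi$.

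Fix $\varepsilon,\sigma\in(0,1/2]$, a number $G\ge1$, an integer $J\ge0$, and the accuracies $\delta_j=2^{J-j}\varepsilon$ for $j=0,\dots,J$. We assume the following.
\begin{enumerate}
\item[(A1)] Either $J=0$ or $D\delta_0^2\le1$.
\item[(A2)] For all $\xi$, $z'$ and $j$ we can request a $(\delta_j,\sigma')$-subgradient $g^j$ of $\Phi_\xi$ at $z'$ with $\|g^j\|\le G$, where $\sigma'=\varepsilon/(4G(J+1))$. Each request uses fresh randomness.
\item[(A3)] There is a convex function $\omega\colon V\to[0,1]$ such that, for every possible answer $g^0$, the function $\omega(v)-\frac12\langle g^0,(0,v)\rangle^2$ is convex on $V$ and $|\langle g^0,z-z'\rangle|\le2$ for $z,z'\in Z$.
\end{enumerate}
If $\|g^0\|\le1$, then (A3) holds with $\omega(v)=\|v\|^2/2$.

With a sufficiently large absolute constant $C_2$, set
\[
L=C_2\log\frac{G}{\varepsilon\sigma},\qquad N=\Bigl\lceil\frac{L^3}{\varepsilon^2}\Bigr\rceil,\qquad\eta=\frac{\varepsilon D}{L},\qquad\rho=\max\{1/c_1,\,8C_1\}.
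\]
We identify an affine function $Y$ on $\R^{D-1}$ with the vector in $\R^D$ for which $Y(z)=\langle Y,(z,1)\rangle$. Densities on $V$ are taken in its affine hull. In round $k$ the algorithm has a density $q_k$ and a matrix $A_k$, and it measures affine functions in the norm
\begin{equation}\label{eq:norm}
\|Y\|_k=\max\Bigl\{\rho\eta\int_V|Y(u_0,v)|\,q_k(v)\,dv,\ \ 16\sqrt{L\,Y^\top A_k^{-1}Y}\Bigr\}.
\end{equation}
The first term detects kinks that matter for the current problem. The second term makes the output reliable at other values of $u$, which the recursion needs.

\begin{theorem}\label{th:level}
Assume (A1)--(A3). Algorithm \ref{alg:main} uses at most $N$ samples and requests accuracy $\delta_j$ at most $3\cdot4^{-j}N$ times. Its output satisfies $\|g\|\le3\cdot4^JG$, and $\|g\|\le G$ if $J=0$. There is an absolute constant $C_3$ such that, for every fixed $(u,v)\in Z$, with probability at least $1-\sigma$,
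\begin{equation}\label{eq:guarantee}
\langle g,u-u_0\rangle\le\Gamma_\Phi\bigl((u,v),(u_0,\bar v)\bigr)+C_3\varepsilon .
\end{equation}
\end{theorem}

\begin{algorithm}[ht]
\caption{Multilevel Exponential Weights}\label{alg:main}
\KwData{$u_0\in U$ -- earlier decisions;}
\KwResult{$\bar v\in V$ -- current decision, $g$ -- approximate subgradient in $u$;}
Draw independent $j_1,\dots,j_N\in\{0,\dots,J\}$ with $\Prob[j_k=j]=4^{-j}$ for $j\ge1$\;
If some $j\ge1$ occurs more than $2\cdot4^{-j}N$ times, return any $\bar v$ and $g=0$\;
$A_1:=I$\;
\For{$k=1$ \KwTo $N$}{
 $q_k(v)\propto\exp\bigl(-D\omega(v)-\eta\sum_{s<k}h_s(u_0,v)\bigr)$, \ $v_k:=\int v\,q_k(v)\,dv$, \ $z_k:=(u_0,v_k)$\;
 Sample $\xi$ and request $g^0,\dots,g^{j_k}$ for $\Phi_\xi$ at $z_k$\;
 $\lambda_k^j(z):=\langle g^j,z-z_k\rangle$ for $j\le j_k$; \ $t_0:=1$, \ $Y_0:=0$, \ $w_0:=0$\;
 \For{$j=1$ \KwTo $j_k$}{
  $\Delta_j:=\lambda_k^j-\lambda_k^{j-1}$, \ $\nu_j:=4^jt_{j-1}\|\Delta_j\|_k$\;
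  $w_j:=\min\{1,\nu_j\}$, \ $Y_j:=t_{j-1}\Delta_j/\max\{1,\nu_j\}$, \ $t_j:=(1-w_j)t_{j-1}$\;
 }
 $\hat Y_k:=4^{j_k}Y_{j_k}$, \ $\hat w_k:=w_{j_k}$, \ $A_{k+1}:=A_k+\hat Y_k\hat Y_k^\top$\;
 $h_k(z):=\lambda_k^0(z)+(1-\hat w_k/2)\,\hat Y_k(z)+(\hat w_k/4)\,|\hat Y_k(z)|$\;
}
Return $\bar v:=\frac1N\sum_kv_k$ and a subgradient $g$ at $u_0$ of $\psi(u):=\min_{v\in V}\frac1N\sum_kh_k(u,v)$\;
\end{algorithm}

\begin{remark}
Take the largest $J$ allowed by (A1), so that $\delta_0\ge\max\{\varepsilon,\frac12D^{-1/2}\}$. If accuracy $\delta$ costs $\delta^{-a}$ with $0\le a\le2$, then all the requests together cost $\tO(\varepsilon^{-2}\delta_0^{-a})$. Up to logarithms, this is the price of solving every inner problem to accuracy $\delta_0$ only. The algorithm uses no function values.
\end{remark}

\begin{remark}
Like the center-of-gravity method, the algorithm computes integrals against explicit log-concave densities. They require no oracle calls. We treat them as exact and do not analyze their arithmetic cost.
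\end{remark}

\begin{proof}
By (A1) we have $4^J\le\varepsilon^{-2}$ and $J\le L$. The bound on the number of requests follows from line 2. By Chernoff's inequality, this line stops the algorithm with probability at most $Je^{-L^3/3}$. We add this to the failure probability and analyze the process without line 2.

Each $h_k$ is convex and $3\cdot4^JG$-Lipschitz on $\R^{D-1}$, and it is $G$-Lipschitz if $J=0$. The same holds for $\psi$, regarded as a function on the whole space, and this bounds $\|g\|$. The densities $q_k$ are log-concave, and by construction
\begin{equation}\label{eq:w}
\|\hat Y_k\|_k=\hat w_k\le1 .
\end{equation}
Put $b_k=4^{j_k}\hat w_k\delta_{j_k-1}=2^{j_k+1}\delta_0\hat w_k$ if $j_k\ge1$, and $b_k=0$ otherwise. Then $0\le b_k\le2/\varepsilon$. Fix $z=(u,v)\in Z$. We prove that, outside an event of probability $O(L)e^{-L}\le\sigma$,
\begin{align}
\min_{v'\in V}\sum_kh_k(u_0,v')&\ge2\sum_kb_k-O(N\varepsilon),\label{eq:lower}\\
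\sum_kh_k(z)&\le\sum_k\Gamma_\Phi(z,z_k)+2\sum_kb_k+O(N\varepsilon).\label{eq:upper}
\end{align}
Since $\langle g,u-u_0\rangle\le\psi(u)-\psi(u_0)$ and $\Gamma_\Phi(z,\cdot)$ is concave, subtracting \eqref{eq:lower} from \eqref{eq:upper} gives \eqref{eq:guarantee}.

\emph{Step 1: proof of \eqref{eq:lower}.}
This step is deterministic, and all functions in it are evaluated at $u=u_0$. Let $w_k'$ and $w_k''$ be the two terms of \eqref{eq:norm} for $Y=\hat Y_k$. Both $\lambda_k^0$ and $\hat Y_k$ have mean zero under $q_k$. Put $s=\eta\E_{q_k}|\hat Y_k|=w_k'/\rho\le c_1$ and $X=2\eta(h_k-\lambda^0_k)$. Then $|X|\le2\eta|\hat Y_k|$ and $\E_{q_k}X=\hat w_ks/2\ge\rho s^2/2$. From $e^{-X}\le1-X+\frac12X^2e^{|X|}$ and (F1),
\[
\log\E_{q_k}e^{-X}\le-\rho s^2/2+2C_1s^2\le-(w_k')^2/(4\rho).
\]
By (A3) and (F2), $\log\E_{q_k}e^{-2\eta\lambda_k^0}\le2\eta^2/D$. The Cauchy--Schwarz inequality gives $\log\E_{q_k}e^{-\eta h_k}\le\eta^2/D-(w_k')^2/(8\rho)$. Summing over $k$,
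\[
\log\frac{\int_V\exp(-D\omega-\eta\sum_kh_k)}{\int_V\exp(-D\omega)}\le\frac{N\eta^2}D-\frac1{8\rho}\sum_k(w_k')^2 .
\]
Let $v^*$ minimize $\sum_kh_k$ on $V$, and let $\tau=\varepsilon/(6\cdot4^JG)$. The set $(1-\tau)v^*+\tau V$ has relative volume at least $\tau^D$, and on it $\sum_kh_k$ exceeds its minimum by at most $N\varepsilon$. As $0\le\omega\le1$, we obtain
\[
\min_V\sum_kh_k\ge\frac{\sum_k(w_k')^2}{8\rho\eta}-\frac{N\eta}D-N\varepsilon-\frac{D\log(e/\tau)}\eta=\frac{\sum_k(w_k')^2}{8\rho\eta}-O(N\varepsilon).
\]
By \eqref{eq:w}, $\hat Y_k^\top A_k^{-1}\hat Y_k\le1$. Also $\det A_{k+1}=(1+\hat Y_k^\top A_k^{-1}\hat Y_k)\det A_k$ and $\|\hat Y_k\|\le4G\varepsilon^{-2}$. Therefore
\[
\sum_k(w_k'')^2\le512L\log\det A_{N+1}=O(DL^2)=O(\eta N\varepsilon),
\]
and we may replace $w_k'$ by $\hat w_k$ in the previous bound. Finally, by the inequality of arithmetic and geometric means,
\[
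2\sum_kb_k\le\frac{\sum_k\hat w_k^2}{8\rho\eta}+32\rho\eta\delta_0^2\sum_{k:\,j_k\ge1}4^{j_k}.
\]
If line 2 does not stop the algorithm, the last sum is at most $2NJ$. By (A1) the last term is then $O(N\varepsilon)$. This proves \eqref{eq:lower}.

\emph{Step 2: the expected model.}
For the analysis, generate all of $g^0,\dots,g^J$ in round $k$, run the inner loop up to $J$, and only then reveal $j_k$. Let $\E_k$ be the expectation given the earlier rounds. The norm $\|\cdot\|_k$ is determined by those rounds. For $j\ge1$ we have, pointwise,
\[
\Bigl(1-\frac{w_j}2\Bigr)Y_j+\frac{w_j}2|Y_j|=(1-w_j)Y_j+w_j(Y_j)_+\le t_j\Delta_j+(t_{j-1}-t_j)(\Delta_j)_+ .
\]
Indeed, this is an equality if $\nu_j\le1$. Otherwise $w_j=1$, $t_j=0$ and $(Y_j)_+\le t_{j-1}(\Delta_j)_+$. Summation by parts yields
\begin{equation}\label{eq:kink}
\lambda_k^0+\sum_{j=1}^J\Bigl[\Bigl(1-\frac{w_j}2\Bigr)Y_j+\frac{w_j}2|Y_j|\Bigr]\le\sum_{j=1}^J(t_{j-1}-t_j)\max\{\lambda_k^{j-1},\lambda_k^j\}+t_J\lambda_k^J .
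\end{equation}
The coefficients on the right are non-negative and sum to one, and $t_{j-1}-t_j\le w_j$. With conditional probability at least $1-(J+1)\sigma'$, we have $\lambda_k^j(z)\le\Gamma_{\Phi_\xi}(z,z_k)+\delta_j$ for all $j$. In that case the right-hand side of \eqref{eq:kink} at $z$ is at most $\Gamma_{\Phi_\xi}(z,z_k)+\varepsilon+\sum_jw_j\delta_{j-1}$. In any case it is at most $2G\le\Gamma_{\Phi_\xi}(z,z_k)+4G$. Put
\[
X_k=(1-\hat w_k/2)\,\hat Y_k(z)+(\hat w_k/2)\,|\hat Y_k(z)| .
\]
Level $j\ge1$ is chosen with probability $4^{-j}$ and receives weight $4^j$, so
\begin{equation}\label{eq:mean}
\E_k\bigl[\lambda_k^0(z)+X_k\bigr]\le\Gamma_\Phi(z,z_k)+2\varepsilon+\E_kb_k .
\end{equation}

\emph{Step 3: proof of \eqref{eq:upper}.}
Let $S=\sum_k\hat w_k|\hat Y_k(z)|$. Then
\begin{equation}\label{eq:slack}
\sum_kh_k(z)=\sum_k\bigl(\lambda_k^0(z)+X_k\bigr)-S/4 .
\end{equation}
We show that $S/4$ absorbs the fluctuations of $\sum_kX_k$. Define $R_k>0$ by
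\[
R_k^2=(z,1)^\top A_k(z,1)=1+\|z\|^2+\sum_{s<k}\hat Y_s(z)^2,
\]
and let $R=R_{N+1}$. By \eqref{eq:w} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lev}
|X_k|\le|\hat Y_k(z)|\le\frac{\hat w_kR_k}{16\sqrt L}.
\end{equation}
Multiplying the second inequality by $|\hat Y_k(z)|$ and summing gives $R^2-R_1^2\le RS/(16\sqrt L)$. Hence $R\le S/(16\sqrt L)+2$.

For $r\in\{1,2,4,\dots\}$, apply (F3) to $X_k\mathbf 1\{R_k\le r\}$ with $\theta=\sqrt L/r$. This is allowed by \eqref{eq:lev}, and the indicator is determined by the earlier rounds. Since $1\le R\le e^{O(L)}$ always, only $O(L)$ values of $r$ are needed. Taking the one with $R\le r<2R$, we find that with probability at least $1-O(L)e^{-L}$,
\[
\sum_k(X_k-\E_kX_k)\le2\sqrt L\,r\le4\sqrt L\,R\le S/4+8\sqrt L .
\]
Next apply (F3) with $\theta=\varepsilon/4$ to $\lambda_k^0(z)$ and to $-b_k$. With probability at least $1-2e^{-L}$,
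\[
\sum_k\bigl(\lambda_k^0(z)-\E_k\lambda_k^0(z)\bigr)\le N\varepsilon+\frac{4L}\varepsilon,\qquad\sum_k\E_kb_k\le2\sum_kb_k+\frac{4L}\varepsilon .
\]
These three bounds, together with \eqref{eq:mean} and \eqref{eq:slack}, give \eqref{eq:upper}.
\end{proof}

\subsection{Arbitrary depth}

The output of Algorithm \ref{alg:main} is of the same kind as its input.

\begin{prop}\label{pr:value}
Let $\Psi(u)$ be the value of the game $\Phi(u,\cdot)$ on $V$. In Theorem \ref{th:level}, the vector $g$ is a $(C_3\varepsilon,\sigma)$-subgradient of $\Psi$ at $u_0$. If $U$ is a point and there is no maximizer, then $\Phi(\bar v)\le\min\Phi+C_3\varepsilon$ with probability at least $1-\sigma$.
\end{prop}

\begin{proof}
The function $\Psi$ is convex-concave, since by the minimax theorem the two optimizations can be done in either order. Write $u=(x,y)$, $u_0=(x',y')$ and $\bar v=(\bar a,\bar b)$. Let $a$ be an optimal strategy of the minimizer in the game with parameters $(x,y')$. Let $b$ be an optimal strategy of the maximizer in the game with parameters $(x',y)$. The point $v=(a,b)$ is not random, and
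\[
\Gamma_\Phi\bigl((u,v),(u_0,\bar v)\bigr)=\Phi(x,a;y',\bar b)-\Phi(x',\bar a;y,b)\le\Psi(x,y')-\Psi(x',y).
\]
Now use \eqref{eq:guarantee}. For the second claim, take $v$ to be a minimizer of $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:many}(a)]
For $1\le t\le T$, let $\Psi_t(z_{0:t-1},\xi_{1:t})$ be the part of \eqref{eq:nested} that starts with $\min_{x_t}$, and let $\Psi_{T+1}=H$. These functions are convex-concave and $1$-Lipschitz. At stage $t\in\{0,\dots,T\}$, given $\xi_{1:t}$, we run Algorithm \ref{alg:main} with
\[
u=z_{0:t-1},\qquad v=z_t,\qquad\Phi_\xi=\Psi_{t+1}(\cdot,\xi_{1:t},\xi),\qquad D=1+(T+1)d,\qquad\omega=\|v\|^2/2 .
\]
Here $\xi$ is drawn by the sampler. At $t=T$ there is no $\xi$, and the first-order oracle answers each request. By Proposition \ref{pr:value}, a run with $\delta/C_3$ in place of $\varepsilon$ gives a $(\delta,\sigma)$-subgradient of $\Psi_t$. At $t=0$ it gives a $\delta$-minimizer of $F$.

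We define two procedures by backward induction on $t$. The \emph{plain} procedure takes $J=0$ and calls the plain procedure of the next stage. Its output has norm at most $1$, and it costs $\tO(\delta^{-2(T-t+1)})$ calls.

The \emph{multilevel} procedure is the plain one at $t=T$. For $t<T$ it takes the largest $J$ allowed by (A1), so that $\delta_0^{-2}=O(\min\{d,\delta^{-2}\})$. It obtains $g^0$ from the plain procedure of stage $t+1$, which ensures (A3). It obtains $g^1,\dots,g^J$ from the multilevel procedure of stage $t+1$. By induction, the norm bounds $G$ are polynomial in $1/\delta$ and do not depend on the failure probabilities. So $G$ and $\sigma'$ contribute only logarithms.

We claim that the multilevel procedure costs $\tO(\delta^{-2}\min\{d,\delta^{-2}\}^{T-t})$ calls. This is clear for $t=T$. For $t<T$, the requests of level $0$ cost $\tO(N\delta_0^{-2(T-t)})$, where $N=\tO(\delta^{-2})$. Requests of other levels occur only if $d=O(\delta^{-2})$, and by induction they cost
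\[
\sum_{j=1}^J3\cdot4^{-j}N\cdot\tO\bigl(\delta_j^{-2}d^{\,T-t-1}\bigr)=\tO\bigl(N\delta_0^{-2}d^{\,T-t-1}\bigr).
\]
Both terms are within the claimed bound. The case $t=0$ is the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}(a)]
At the last stage the plain procedure costs $\tO(\delta^{-2})$ calls in any dimension. At stage $0$ we may take $D=d+1$. The computation above then gives $\tO(\varepsilon^{-2})$ samples and $\tO(\min\{d,\varepsilon^{-2}\}\varepsilon^{-2})$ calls.

Alternatively, the center-of-gravity method finds a $\delta$-maximizer $\hat y$ of $H(x,\cdot,\xi)$ in $O(p\log(1/\delta))$ calls \cite{ny}. A subgradient of $H(\cdot,\hat y,\xi)$ at $x$ is a $(\delta,0)$-subgradient of $\max_yH(\cdot,y,\xi)$. With $J=0$ this gives $\tO(\varepsilon^{-2})$ samples and $\tO(p\varepsilon^{-2})$ calls.
\end{proof}

\subsection{Wasserstein barycenters}

Assumption (A3) also covers the entropy setup on the simplex.

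\begin{corollary}
Let $n\ge3$ and $0\le C_{ij}\le1$, and let $\xi$ have any distribution on $\Delta^n$. An $\varepsilon$-solution of \eqref{eq:bary} can be found with probability at least $1-\sigma$ from $N=O(\varepsilon^{-2}\log^4\frac n{\varepsilon\sigma})$ measures, each used in one round only. For $j=0,\dots,J$, the inner maximization is solved to accuracy $2^{-j}\bar\delta$ at most $3\cdot4^{-j}N$ times, where $\bar\delta=\Omega(\max\{\varepsilon,n^{-1/2}\})$ and $2^{-J}\bar\delta=\Theta(\varepsilon)$. No other access to $C$ is needed.
\end{corollary}

\begin{remark}
Thus the accuracy needed for a typical measure stops decreasing once $\varepsilon<n^{-1/2}$. We do not claim a better worst-case arithmetic complexity for barycenters, since one transport problem can be solved to high accuracy in time nearly linear in $n^2$ \cite{brand}.
\end{remark}

\begin{proof}
If $\mu$ is a $\delta$-maximizer at $r$, then by \eqref{eq:bary} the vector with entries $g_i=\min_j(C_{ij}+\mu_j)$ is a $(\delta,0)$-subgradient of $\W(\cdot,\xi)$ at $r$. Its entries differ by at most $1$. Adding a constant to all of them has no effect on the simplex, so we may assume $g\in[0,1]^n$. Apply Theorem \ref{th:level} and Proposition \ref{pr:value} to $\Phi_\xi=\W(\cdot,\xi)/\sqrt{\log n}$ with $D=n+1$, $G=\sqrt n$, accuracy $\varepsilon/(C_3\sqrt{\log n})$ and the largest admissible $J$. Condition (A3) holds for $\omega(r)=1+\sum_ir_i\log r_i/\log n$, because $\sum_ie_i^2/r_i\ge\|e\|_1^2\ge\langle g,e\rangle^2$ for every $e\in\R^n$.
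\end{proof}

\section{Lower bounds}

We prove parts (b) of both theorems, with $T=1$ in Theorem \ref{th:one}. The function $K$ contains a large table of biased coins, each protected by its own random key. Solving the problem requires reading many coins, and each coin costs many oracle calls.

\subsection{Coins and keys}

Let $k=\lfloor cm\rfloor$, where $c>0$ is a small constant depending on $T$. Set
\[
\delta=k^{-1/2},\qquad\gamma_t=20\cdot4^t\varepsilon,\qquad\beta=3\gamma_{T-1}/\delta,\qquad M=\lceil(100/\varepsilon)^2\rceil .
\]
We choose $c$ so that $\beta\le1/2$ and $c\le1/(2T+2)$. By the hypotheses, we may assume that $k/\log^2(1/\varepsilon)$ exceeds any given constant.

There are two sets $\mathcal C_+,\mathcal C_-\subset\{\pm1\}^k$ with the following properties:
\begin{enumerate}
\item[(C1)] under the uniform distribution on either set, any at most $k/100$ coordinates are independent and uniform;
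\item[(C2)] $\langle w,w'\rangle\le k/2$ for all $w\in\mathcal C_+$ and $w'\in\mathcal C_-$.
\end{enumerate}
Indeed, the Gilbert--Varshamov bound gives a binary linear code of codimension at most $\lceil k/8\rceil$ and distance greater than $k/100$. Let $\mathcal C_+$ be its dual, written multiplicatively. Every coset of $\mathcal C_+$ satisfies (C1). By Hoeffding's inequality, a random coset violates (C2) with probability at most $2^{\lceil k/8\rceil}e^{-k/8}<1$.

We assign a sign $s_h$ to each word $h\in[k]^t$, $1\le t\le T$. The vector $s=(s_1,\dots,s_k)$ is uniform. Given the signs of depth $t<T$, the vectors $s_{h\bullet}=(s_{h1},\dots,s_{hk})$, $h\in[k]^t$, are independent and uniform on $\mathcal C_{s_h}$. The words of length $T$ are the \emph{leaves}. Let $\mathcal E=[k]^T\times[M]$. Given all the signs, draw independent \emph{coins} $c_e\in\{\pm1\}$, $e=(h,j)\in\mathcal E$, with means $\beta s_h$. Put
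\[
\bar c_h=\frac1M\sum_jc_{(h,j)},\qquad\mathrm{err}=\frac{\delta}{3k^T}\sum_{h\in[k]^T}|\bar c_h-\beta s_h| .
\]
Since $\E[2\,\mathrm{err}]\le M^{-1/2}$, we have $2\,\mathrm{err}\le\varepsilon$ with probability at least $0.99$.

\begin{prop}\label{pr:coins}
If a randomized procedure adaptively reads at most $R$ coins and outputs $a\in[-1,1]^k$, then
\[
\E\langle s,a\rangle/k\le4\cdot1100^{T-1}\beta\sqrt{R/k^T}.
\]
\end{prop}

\begin{proof}
We may assume that the procedure is deterministic and reads no coin twice. Let $n_h$ be the number and $S_h$ the sum of the coins read at the leaf $h$. As a function of the signs, the likelihood of the observations is proportional to $\prod_h(1+\mu_hs_h)$, where $\mu_h=\tanh(S_h\operatorname{artanh}\beta)$. Given the signs, $S_h-\beta s_hn_h$ is the final value of a martingale, so its second moment is at most $\E n_h$. Moreover,
\[
|\mu_h|\le\min\{1,2\beta|S_h|\}\le2\beta|S_h-\beta s_hn_h|+\sqrt{2\beta^2n_h}.
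\]
Hence $\E|\mu_h|\le4\beta\sqrt{\E n_h}$, and the average of $\E|\mu_h|$ over the leaves is at most $4\beta\sqrt{R/k^T}$.

For a shorter word $h$, the likelihood of the observations below $h$, as a function of $s_h$, is proportional to
\[
\Lambda(s_h)=\E\Bigl[\prod_{i\in[k]}(1+\mu_{hi}s_{hi})\Bigm|s_h\Bigr].
\]
Here the numbers $\mu_{hi}$ are held fixed, and $\mu_h$ is defined recursively by $\Lambda(s_h)\propto1+\mu_hs_h$. Expand the product. By (C1), the terms of degree $1\le l\le k/100$ vanish. The terms of a given degree $l>k/100$ contribute at most $(\sum_i|\mu_{hi}|)^l/l!\le\nu^l$ in absolute value, where $\nu=\frac{275}k\sum_i|\mu_{hi}|$. If $\nu\le1/4$, then $|\Lambda(\pm1)-1|\le4\nu/3\le1/3$, and so $|\mu_h|\le2\nu$. Otherwise $|\mu_h|\le1\le4\nu$. In both cases $|\mu_h|\le\frac{1100}k\sum_i|\mu_{hi}|$.

The $k$ subtrees below the root are independent, so the posterior mean of $s_i$ is $\mu_i$. Therefore $\E\langle s,a\rangle\le\sum_i\E|\mu_i|$, and the claim follows.
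\end{proof}

Independently of the signs and coins, draw independent uniform \emph{keys} $\kappa_e\in\{\pm1\}^k$, $e\in\mathcal E$. Give $e=(i_1,\dots,i_T,j)$ the \emph{address} $\theta_e\in\{0,1\}^b$, where $b=O(\log(1/\varepsilon))$. It consists of $T$ blocks. Block $t<T$ is the binary code of $i_t$, and block $T$ is that of $(i_T,j)$. For $\zeta\in[-1,1]^k$ and $\theta\in[0,1]^b$ put
\[
\ell_e(\zeta)=\min_{l\in[k]}\kappa_{e,l}\,\zeta_l,\qquad P_e(\theta)=4\delta\|\theta-\theta_e\|_1 .
\]
The function $\ell_e$ is concave, takes values in $[-1,1]$, and is positive only if $\operatorname{sign}\zeta=\kappa_e$. The function $P_e$ is affine on the cube, and $P_e+P_f\ge4\delta$ for $e\ne f$.

In both constructions the scenario is a uniform $e\in\mathcal E$. The first decision is $a_0\in[-1,1]^k$. The other variables are $\zeta$, $\theta$ and $a_1,\dots,a_{T-1}\in[-1,1]^k$. Lengths and gradients are measured in the variables $a_t/\sqrt k$, $\zeta/\sqrt k$ and $\theta/\sqrt b$. The domain then has radius $O(1)$, and all the functions below are $O(1)$-Lipschitz, since $\gamma_t\le\delta$ for $t<T$ and $\delta b\le1$. Rescaling to radius and Lipschitz constant one changes $\varepsilon$ by a constant factor. It is therefore enough to construct problems to which the next proposition applies.

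\begin{prop}\label{pr:keys}
Suppose that each choice of keys and coins defines a problem and a first-order oracle, with the same domain and the same distribution of the noise, such that:
\begin{enumerate}
\item[(i)] $F(a_0)$ differs from $\mathrm{const}-\gamma_0\langle s,a_0\rangle/k$ by at most $\mathrm{err}$;
\item[(ii)] each query has at most $B=6k|\mathcal E|$ possible answers, over all keys and coins;
\item[(iii)] given the keys, an answer depends only on the coins $c_e$ with $\ell_e(\zeta)>0$.
\end{enumerate}
Then a method that solves all these problems needs $\Omega(k^T\varepsilon^{-2}/\log(1/\varepsilon))$ calls.
\end{prop}

\begin{proof}
Let the method make at most $Q$ calls. We may assume that $Q\le k^T\varepsilon^{-2}$, and then $|\mathcal E|Q\le2^{k/2}$. Call $e$ \emph{opened} if $\ell_e(\zeta)>0$ at some query. Fix the internal randomness of the method, including its samples. By (ii) there are at most $B^Q$ transcripts. Each of them determines a set of at most $Q$ sign vectors that contains the keys of all opened $e$. A fixed set of this size contains the keys of $R$ or more entries with probability at most $(|\mathcal E|Q2^{-k})^R\le2^{-kR/2}$. Take
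\[
R=\lceil2(Q\log_2B+7)/k\rceil .
\]
By the union bound over transcripts, fewer than $R$ entries are opened with probability at least $0.99$.

Consider the procedure that draws the keys itself and simulates the method, reading $c_e$ when $e$ is opened. This is possible by (iii). If it would need more than $R$ coins, it outputs $0$. With probability at least $2/3-0.02$, the simulation finishes, the method succeeds and $2\,\mathrm{err}\le\varepsilon$. By (i), the output then satisfies $\gamma_0(1-\langle s,a_0\rangle/k)\le2\varepsilon$, that is, $\langle s,a_0\rangle/k\ge0.9$. Hence $\E\langle s,a_0\rangle/k\ge0.64\cdot0.9-0.36>0.2$.

Proposition \ref{pr:coins} now gives $R=\Omega(k^T/\beta^2)=\Omega(k^{T-1}\varepsilon^{-2})$. Since $\log B=O(\log(1/\varepsilon))$, the claim follows.
\end{proof}

\subsection{Depth one}

\begin{proof}[Proof of Theorem \ref{th:one}(b)]
Let $x=a_0$ and $y=(\zeta,\theta)$. Their dimensions are $k\le d$ and $k+b\le p$. For $e=(i,j)$ put
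\[
\alpha_e=\frac{2-c_ea_0(i)}3\in\Bigl[\frac13,1\Bigr],\qquad o_e=\delta\ell_e-P_e,\qquad K_e=2P_e+\min\{o_e,\alpha_eo_e\},\qquad K=\min_{e\in\mathcal E}K_e .
\]
For fixed $x$, the function $K$ is a minimum of affine functions of $y$, so it is concave in $y$.

Now fix $y$. If $o_e\le0$, then $K_e=P_e+\delta\ell_e$. So if all $o_e\le0$, then $K$ depends neither on $x$ nor on the coins. If $o_e>0$ for some $e$, then $\ell_e>0$, $P_e<\delta$ and $K_e<2\delta$. For $f\ne e$ we then have $P_f>3\delta$, hence $o_f<0$ and $K_f>2\delta$. Thus $K=2P_e+\alpha_eo_e$ for all $x$. In both cases $K$ is affine in $x$, with slope at most $1/3$ in the scaled variable.

The oracle returns the value and the gradient of the first active piece. It uses the pieces $P_e+\delta\kappa_{e,l}\zeta_l$ in the first case and the pieces $2P_e+\alpha_e(\delta\kappa_{e,l}\zeta_l-P_e)$ in the second. Its answer is determined by the query, by $e$, $l$, $\kappa_{e,l}$ and the case, and in the second case by $c_e$. This gives (ii) and (iii).

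In scenario $e$ let $H=K-2P_e$. Up to an additive constant depending on $e$, this is $K-\langle\xi,y\rangle$ for a known vector $\xi$, so the noise is linear. We have $H\le K_e-2P_e\le\alpha_e\delta$, with equality at $\zeta=\kappa_e$ and $\theta=\theta_e$. Therefore $F(a_0)=\mathrm{const}-\frac\delta{3k}\sum_i\bar c_ia_0(i)$. Since $\delta\beta/3=\gamma_0$, condition (i) holds, and Proposition \ref{pr:keys} applies.
\end{proof}

\subsection{Arbitrary depth}

\begin{proof}[Proof of Theorem \ref{th:many}(b)]
For $\alpha\in[-1,1]$ and $a\in[-1,1]^k$ define the convex function
\[
\varphi(\alpha,a)=\max_{\tau=\pm1}\ \max_{w\in\mathcal C_\tau}\Bigl[\frac{\langle w,a\rangle}k-\frac{\tau\alpha}4\Bigr].
\]
For every $w\in\mathcal C_\tau$ it satisfies
\begin{equation}\label{eq:phi}
\min_a\Bigl[\varphi(\alpha,a)-\frac{\langle w,a\rangle}k\Bigr]=-\frac{\tau\alpha}4 .
\end{equation}
The inequality ``$\ge$'' is immediate. Equality holds at $a=w$, because by (C2) the terms from $\mathcal C_{-\tau}$ are then at most $\frac12+\frac{\tau\alpha}4\le1-\frac{\tau\alpha}4$.

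Let $x_0=a_0$. For $1\le t<T$, let $x_t$ consist of $a_t$ and block $t$ of $\theta$. Let $x_T$ consist of $\zeta$ and block $T$ of $\theta$. Each has dimension at most $2k\le d$. For $e=(i_1,\dots,i_T,j)$ put
\[
G_e=\sum_{t=1}^{T-1}\gamma_t\,\varphi\bigl(a_{t-1}(i_t),a_t\bigr)-\delta\min\Bigl\{\ell_e(\zeta),\ \frac{2+c_ea_{T-1}(i_T)}3\Bigr\},\qquad K=\max_{e\in\mathcal E}\,(G_e-P_e).
\]
The function $K$ is jointly convex, and $|G_e|\le2\delta$. The oracle selects the first maximizing $e$ and the first active affine piece of the last term of $G_e$. It differentiates $\varphi$ by a fixed rule. So a query has at most $(2k+2)|\mathcal E|$ possible answers, and the coin $c_e$ plays no role unless $\ell_e(\zeta)>0$. This gives (ii) and (iii).

In scenario $e$ let $H=K+P_e$. The coefficients of $P_e$ on block $t$ of $\theta$ determine, and are determined by, block $t$ of $\theta_e$. After dropping an additive constant, this is linear noise with independent $\xi_1,\dots,\xi_T$. Clearly $H\ge G_e$. Equality holds at $\theta=\theta_e$, because $P_f(\theta_e)\ge4\delta$ for $f\ne e$. Block $t$ of $\theta_e$ is known when $x_t$ is chosen. So $F$ is the same as for the problem with payoff $G_e$.

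Minimizing over $\zeta$ and averaging over $j$ turns the last term of $G_e$ into $\mathrm{const}-\frac\delta3\bar c_h\,a_{T-1}(i_T)$, where $h=(i_1,\dots,i_T)$. Replacing each $\bar c_h$ by $\beta s_h$ changes $F$ by at most $\mathrm{err}$. After this replacement, we claim that the optimal expected cost of the stages after $t$, given $h=(i_1,\dots,i_t)$, is
\[
\mathrm{const}-\gamma_t\langle s_{h\bullet},a_t\rangle/k ,
\]
where $s_{h\bullet}=s$ for $t=0$. For $t=T-1$ this holds because $\delta\beta/3=\gamma_{T-1}$. Suppose that it holds for some $t\ge1$. Since $s_{h\bullet}\in\mathcal C_{s_h}$, adding $\gamma_t\varphi(a_{t-1}(i_t),a_t)$ and minimizing over $a_t$ gives $\mathrm{const}-\gamma_{t-1}s_h\,a_{t-1}(i_t)$ by \eqref{eq:phi}. Averaging over $i_t$ gives the claim for $t-1$. The case $t=0$ is condition (i), and Proposition \ref{pr:keys} applies.
\end{proof}

\begin{remark}
The bound also holds for the usual additive cost $\sum_tf_t(x_{t-1},x_t,\xi_t)$ with stagewise independent noise. Append to each $x_t$ a copy of the previous enlarged decision, and charge the distance between the copy and the original. Evaluate the normalized $K$ at the last enlarged decision. As $K$ is $1$-Lipschitz, exact copying is optimal. The dimensions are at most $2(T+1)k\le d$.
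\end{remark}

\section{Conclusion}

For non-smooth convex-concave problems of fixed depth, each nested expectation multiplies the first-order oracle complexity by $\min\{d,\varepsilon^{-2}\}$, up to logarithms. The upper bound holds because inner accuracy finer than $d^{-1/2}$ is rarely needed. The lower bound shows that, above polylogarithmic dimension, neither a known distribution, nor stagewise independence, nor a function $K$ common to all the samples reduces this factor in the worst case.

Three questions remain open. The first is whether the same number of calls can be reached with the memory and the cost per step of mirror descent. The second is whether the upper bound extends to the duality gap when both players move at stage $0$, since our guarantee \eqref{eq:guarantee} holds for one comparison point at a time. The third is the arithmetic complexity of the barycenter problem at high accuracy, where the cost matrix is available explicitly and black-box lower bounds do not apply.

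\end{document}
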